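\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cost}{\mathsf{C}}

\begin{document}

\title{How Fast Should Training Graphs Grow?\\ The Exact Cost of Learning by Transference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph neural network (GNN) meant for a large graph can be trained by stochastic gradient descent on growing graphs sampled from a graphon. The aim is to save computation, but the known guarantees show no saving over the best single graph size. We determine the saving for tasks with power-law spectra. For every $J$ we find, up to constants, the least cost of reaching a given error with $J$ graph sizes, and we show that each additional size strictly improves the exponent. Ordinary gradient steps on growing graphs attain this cost, and no learner does better in the worst case. The optimal graphs stay small for most of training and grow as an inverse power of the number of remaining steps. Linear growth saves only a constant factor. We verify our hypotheses on Lipschitz graphons for a nonconvex family of GNNs with trainable filters, and for deep ReLU networks in the tangent kernel regime that act on a filtered graph signal.
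\end{abstract}

\section{Introduction}

A graph neural network (GNN) uses the same weights on graphs of every size. On graphs sampled from a graphon, its outputs converge to those of a limit architecture, the graphon neural network (WNN) \cite{ruiz,keriven}. Cervi\~no, Ruiz and Ribeiro \cite{cervino} turned this fact into a training method, called learning by transference, in which the graph is enlarged as gradient descent proceeds. They bound the error of the sampled gradient, and they show that training makes progress while this error is smaller than the graphon gradient.

The reason to grow the graph is cost. However, the guarantee of \cite{cervino} is also met by using the last graph throughout. It does not tell us whether growth is substantially cheaper than the best single size, whether it improves on pretraining followed by fine-tuning, or how fast the graphs should grow.

We answer these questions for tasks with power-law spectra. Our starting point is that the norm of the gradient error is the wrong quantity to track. What matters is how the error is divided between weights that are learned quickly and weights that are learned slowly. Theorem \ref{thm:families} shows, for two families of GNNs, that most of the damage done by a small graph falls on the quickly learned weights. Theorem \ref{thm:schedule} shows that a short final phase on large graphs repairs this damage and preserves the rest. Theorem \ref{thm:necessary} gives matching lower bounds. Together they yield Theorem \ref{thm:law}, which reads as follows for dense graphs.

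\smallskip
\noindent\textbf{Theorem} (Cost of learning by transference, informal) Suppose that all but the $Q$ most quickly learned weights carry a part of the target of size $Q^{-a}$, and a part of the $n$-node bias of size $Q^{-b}/n$. Let a step on $n$ nodes cost $n^2$. The least cost of learning the WNN to error $\epsilon$ with $J$ graph sizes is
\[
\cost_J(\epsilon)\asymp\epsilon^{-4-1/(a\Omega_J)},\qquad \Omega_J=1+2b+\dots+(2b)^{J-1}.
\]
Stochastic gradient descent on growing graphs attains this cost, and no learner improves on it in the worst case.
\smallskip

Thus fine-tuning is polynomially cheaper than any single size, and gradual growth is polynomially cheaper than fine-tuning. The saving has no statistical price, since the number of samples remains of the optimal order. Up to logarithmic factors, the optimal size when $m$ steps remain is
\begin{equation}\label{eq:countdown}
n\approx\epsilon^{-1}(1+\epsilon^2m)^{-b}.
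\end{equation}
When $a=b<1/2$, the average cost of a step is bounded, whereas a single size costs order $\epsilon^{-2}$ per step. Adding the same number of nodes in each epoch, as in the experiments of \cite{cervino}, saves at most a constant factor (Corollary \ref{cor:fail}).

These results do not cover every GNN. They rest on the assumptions of Section \ref{sec:approx}, and some such assumption is needed: a bound on the norm of the gradient error alone allows no saving in the worst case (Remark \ref{rem:b0}).

\subsection{Related Work}

Transferability bounds compare the outputs of a model across graph sizes \cite{ruiz,keriven,levin,levin2}. Gradients and training on sampled graphs are studied in \cite{cervino,alimohammadi,yan,cwang}. To our knowledge, no earlier result shows that growing the graph improves the exponent of the training cost, or identifies an optimal growth schedule.

The closest idea is cascadic multigrid \cite{bornemann}, which solves an elliptic equation with many iterations on coarse grids and few on fine ones. Multilevel Monte Carlo \cite{giles} and multilevel regression \cite{hajiali,lye} have cost exponents of the same form as our case $J=\infty$. They obtain them by separately estimating the differences between levels, and telescoping gradient estimators play the same role in convex optimization \cite{paing}. The algorithm studied here forms no differences and updates a single set of weights with ordinary gradients. Minimax regression with a related source sample is studied in \cite{cai}.

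Our error bound follows the style of analyses of stochastic gradient descent under power laws \cite{dieuleveut,bli}. In that setting it is known that the batch size, which controls variance, can profitably be increased late \cite{jwang}. The graph size controls bias. Additive models with power-law weights are a standard model of scaling laws \cite{michaud,ren}, the attenuation used in Appendix \ref{app:families} is classical in measurement error models \cite{carroll}, and geometric sums like $\Omega_J$ appear in batched bandits \cite{perchet}.

\section{Preliminary Definitions}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The positive constants $c$ and $C$ may change from line to line. They never depend on $\epsilon$, on the graph sizes or on the step sizes. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{Graph Neural Networks}

A graph on $n$ nodes with adjacency matrix $\mathbf A$ has shift operator $\bS_n=\mathbf A/n$. A graph signal $\bx$ assigns a vector $x_i$ to each node. A convolutional GNN with $L$ layers, $K$ taps and entrywise activation $\rho$ computes
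\begin{equation}\label{eq:gnn}
\bx^{(l)}=\rho\Big(\sum_{r=0}^{K-1}\bS_n^r\,\bx^{(l-1)}\mathbf H_{lr}\Big),\qquad \bx^{(0)}=\bx .
\end{equation}
More generally, $\Phi(\bx;\cH,\bS_n)$ denotes an architecture with weights $\cH$ that is built from shifts and nodewise maps and has one output per node.

\subsection{Graphons and Graphon Neural Networks}

A graphon is a symmetric function $\bW:[0,1]^2\to[0,1]$. A graphon signal $X$ is a function on $[0,1]$, and its shift is $T_\bW X(u)=\int_0^1\bW(u,v)X(v)\,dv$. Replacing $\bS_n$ by $T_\bW$ gives the WNN $\Phi(X;\cH,\bW)$. We take $\bW$ and all input signals to be $1$-Lipschitz, and input signals to be bounded by $1$.

Graphs are sampled as in \cite{cervino}. Let $u_i=(i-1)/n$. The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli variables with means $\bW(u_i,u_j)$, and the sampled signal is $x_i=X(u_i)$.

\section{Graphon Learning}

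\subsection{Risk Minimization and Its Cost}

A \emph{task} consists of a graphon, a law for the input and label signals $(X,Y)$, and an architecture. The weights $\cH=(\cH_k)_k$ are split into countably many finite-dimensional blocks, and $\cH_k$ lies in a closed convex set $\cB_k$. There are initial weights $\cH^0$ and target weights $\cH^*$, and
\[
Y=\Phi(X;\cH^*,\bW)+\Xi,\qquad \E[\Xi(u)\mid X]=0,\qquad \E\,\Xi(u)^2\le1\quad\text{for all }u.
\]
The graphon risk is $R(\cH)=\frac12\E\|Y-\Phi(X;\cH,\bW)\|^2$.

A \emph{sample of size $n$} is obtained from a new pair $(X,Y)$ and an independent new graph. It consists of $\bS_n$, $\bx$ and labels $y_1,\dots,y_n$. If $y_i=Y(u_i)$, as in the theory of \cite{cervino}, we speak of \emph{graphon labels}. A task may also specify labels that depend on $n$, as happens when an expert is run on the small system. The sampled gradient for block $k$ is
\[
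\hat g_k(\cH)=\nabla_{\cH_k}\,\frac1{2n}\sum_{i=1}^n\big(y_i-[\Phi(\bx;\cH,\bS_n)]_i\big)^2 .
\]

\begin{definition}[Cost and accuracy]
Fix $\kappa>0$. A learner that uses independent samples of deterministic sizes $n_1,\dots,n_T$ has \emph{cost} $\sum_t n_t^\kappa$. It has \emph{accuracy $\epsilon$} if its output $\hat\Phi$ satisfies $\E\|\hat\Phi(X)-\Phi(X;\cH^*,\bW)\|^2\le\epsilon^2$ for a new input $X$.
\end{definition}

The choice $\kappa=2$ counts edge operations and $\kappa=1$ counts node operations. We leave out the factor that depends on the architecture, since it is the same for all schedules.

\subsection{Gradient Approximation}\label{sec:approx}

Give each block a curvature scale $\lambda_k\in(0,1]$, an effective dimension $N_k\ge1$ and a bias level $\beta_k\ge0$. Put
\[
\cE(\cH)=\sum_k\lambda_k|\cH_k-\cH_k^*|^2 .
\]
The following assumptions involve constants $\mu\in(0,1]$ and $B\geq1$. The first two are required for all blocks and all feasible $\cH$ with $\cE(\cH)<\infty$.

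\begin{assumption}\label{as1}
We have $\E\|\Phi(X;\cH,\bW)-\Phi(X;\cH^*,\bW)\|^2\le B\,\cE(\cH)$ and
$\langle\nabla_{\cH_k}R(\cH),\cH_k-\cH_k^*\rangle\ge\mu\lambda_k|\cH_k-\cH^*_k|^2$.
\end{assumption}

\begin{assumption}\label{as2}
For a sample of any size $n$,
\[
|\E\hat g_k(\cH)-\nabla_{\cH_k}R(\cH)|\le\lambda_k\beta_k/n,\qquad
\E|\hat g_k(\cH)|^2\le B\lambda_kN_k\,(1+\cE(\cH)).
\]
\end{assumption}

\begin{assumption}\label{as3}
There are exponents $0<b\le a$ and $1<p\le1+2a$ such that, for all real $Q\ge1$,
\[
\sum_{\lambda_k\ge Q^{-p}}N_k\le BQ,\qquad
\sum_{\lambda_k\le Q^{-p}}\lambda_k|\cH_k^0-\cH^*_k|^2\le BQ^{-2a},\qquad
\sum_{\lambda_k\le Q^{-p}}\lambda_k\beta_k^2\le BQ^{-2b}.
\]
\end{assumption}

AS\ref{as1} does not require convexity. AS\ref{as2} is a blockwise version of the gradient bound of \cite{cervino}. It says that training on $n$ nodes displaces block $k$ by about $\beta_k/n$ at most. The last inequality of AS\ref{as3} says that the slow blocks carry little of the resulting error. We now give two families, both with graphon labels, for which these properties can be derived from the random graph model.

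\begin{definition}[Additive GNN]\label{def:additive}
Let $\Psi$ be a GNN \eqref{eq:gnn} with scalar input and output and an odd $C^3$ activation, such as $\tanh$. The input channels $X^1,X^2,\dots$ are i.i.d., and $X^1$ has the same law as $-X^1$. For some $p>1$,
\[
\Phi(\bx;\cH,\bS_n)=\sum_{k\ge1}k^{-p/2}\,\Psi(\bx^k;\cH_k,\bS_n).
\]
All filter taps of all branches are trained, within a compact convex set $\cB$. The initial and target weights are arbitrary points of $\cB$. Writing $\Psi_h=\Psi(X^1;h,\bW)$, we require
\begin{equation}\label{eq:branch}
\E\int_0^1(\Psi_h-\Psi_{h'})\,\langle\nabla_h\Psi_h,h-h'\rangle\,du\ge\mu|h-h'|^2\qquad\text{for }h,h'\in\cB .
\end{equation}
\end{definition}

For the second family, let $D\ge2$ and let $\psi_k$, $k\geq0$, be the vector of orthonormal spherical harmonics of degree $k$ for the uniform probability measure on $\mathbb S^D\subset\mathbb R^{D+1}$.

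\begin{definition}[Wide ReLU GNN]\label{def:relu}
The input takes values in $\mathbb R^{D+1}$, and $OX$ has the same law as $X$ for every orthogonal matrix $O$. A fixed polynomial graph filter $f$ gives $\mathbf v=f(\bS_n)\bx$ and $V=f(T_\bW)X$, and we require $\sup_u\E|V(u)|^{-2}<\infty$. Let $z_i=v_i/|v_i|$ and $Z=V/|V|$. If $v_i=0$, draw $z_i$ uniformly. The network is
\[
[\Phi(\bx;\cH,\bS_n)]_i=\sum_{k\ge0}\sqrt{\lambda_k}\,\langle\cH_k,\psi_k(z_i)\rangle,\qquad\lambda_k\asymp(1+k)^{-D-1},
\]
with unconstrained weights and $\cH^0=0$. The target is $g(Z(u))$, where the degree-$k$ components $g_k$ of $g$ satisfy $\sum_{k\ge m}\|g_k\|^2\le C(1+m)^{-2s}$ for some $s>2$ and all $m\ge0$.
\end{definition}

This is the tangent kernel limit \cite{jacot} of a deep ReLU network applied at each node to the normalized filtered signal, with its initial output subtracted. The eigenvalue decay of that kernel is computed in \cite{bietti}.

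\begin{theorem}\label{thm:families}
Additive GNNs satisfy AS\ref{as1}--AS\ref{as3} with $a=b=(p-1)/2$. Wide ReLU GNNs satisfy them with $p=1+1/D$, $a=s/D$ and $b=(s-2)/D$.
\end{theorem}

The proof is in Appendix \ref{app:families}. In the second family, training on $n$ nodes multiplies the degree-$k$ part of the target by $1-O(k^2/n)$. The bias is therefore only two derivatives rougher than the target.

\begin{remark}[Scope of the assumptions]
Condition \eqref{eq:branch} holds on any compact convex $\cB$ if $L=1$, $\rho'>0$, and the expected Gram matrix of $X^1,T_\bW X^1,\dots,T_\bW^{K-1}X^1$ is nonsingular. This follows from the mean value theorem. For any depth, Taylor's formula shows that it holds on a small ball around any $h$ at which $\E\int\nabla_h\Psi_h\nabla_h\Psi_h^\top du$ is nonsingular. The additive family is not linearized. We do not verify the assumptions for GNNs that mix all channels in several trainable convolutional layers.
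\end{remark}

\section{Training on Growing Graphs}

Algorithm \ref{alg} is the method of \cite{cervino} in single-pass form. It draws a new signal and a new graph at each step, and it projects onto the constraints if there are any. We allow arbitrary sizes so that growth can be compared with its alternatives.

\begin{algorithm}[h]
\caption{Gradient descent with a size schedule}\label{alg}
\begin{algorithmic}[1]
\State Fix sizes $n_1,\dots,n_T$ and step sizes $\eta_1,\dots,\eta_T\in[0,1]$
\For{$t=1,\dots,T$}
\State Draw a sample of size $n_t$
\State For each $k$, let $\cH^t_k$ be the projection of $\cH_k^{t-1}-\eta_t\,\hat g_k(\cH^{t-1})$ onto $\cB_k$
\EndFor
\State Return $\Phi(\,\cdot\,;\cH^T,\bW)$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Convergence}

For $0\le t\le T$, define
\[
\sigma_t=\sum_{t'>t}\eta_{t'},\qquad Q_t=(1+\sigma_t)^{1/p}.
\]
The number $Q_t$ decreases to $Q_T=1$. It measures how many weights can still be relearned after step $t$. The next bound is proved in Appendix \ref{app:schedule}.

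\begin{theorem}\label{thm:schedule}
Under AS\ref{as1}--AS\ref{as3} there are $\eta_0\in(0,1]$ and $C$, depending only on $\mu,B,p,a,b$, such that every schedule with $\max_t\eta_t\le\eta_0$ satisfies
\begin{equation}\label{eq:schedule}
\E\,\cE(\cH^T)\le C\bigg[Q_0^{-2a}+\sum_{t=1}^T\frac{Q_t^{-2b}-Q_{t-1}^{-2b}}{n_t^2}+\sum_{t=1}^T\Big(\sqrt{Q_{t-1}}-\sqrt{Q_t}\Big)^2\bigg].
\end{equation}
\end{theorem}

The three terms account for unlearned weights, finite graphs and gradient noise. Only the middle term involves the sizes. The coefficients of $n_1^{-2},\dots,n_t^{-2}$ in it sum to at most $Q_t^{-2b}$, so the early graphs can be small.

\subsection{Optimal Growth}

We prove lower bounds in two settings. The second uses one fixed task with graphon labels.

\begin{definition}[Reference task]\label{def:ref}
This is the wide ReLU GNN with $\bW\equiv\frac12$, filter $f(\bS_n)=\bS_n$, and input $X(u)=\frac12O\big(e_1+(u-\frac12)e_2\big)$, where $O$ is a Haar orthogonal matrix. The target satisfies $\|g_k\|=(1+k)^{-s-1/2}$. The noise is $\Xi\equiv\xi$, with $\xi$ an independent standard normal variable.
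\end{definition}

\begin{itemize}
\item[(I)] The learner is arbitrary. It must have accuracy $\epsilon$ on every task that satisfies AS\ref{as1}--AS\ref{as3} with given $\mu,B,p,a,b$, where $B$ exceeds a constant that depends on $p$.
\item[(II)] The learner is Algorithm \ref{alg}. It must have accuracy $\epsilon$ on the reference task, and its schedule may be tuned to that task. Here $a=s/D$ and $b=(s-2)/D$.
\end{itemize}

Let $M(n)=\#\{t:n_t\ge n\}$ be the number of training graphs with at least $n$ nodes. The following bound is proved in Appendix \ref{app:necessary}.

\begin{theorem}\label{thm:necessary}
In both settings there is $c\in(0,1)$ such that accuracy $\epsilon$ implies
\begin{equation}\label{eq:profile}
M\big(c\,Q^{-b}/\epsilon\big)\ge c\,Q/\epsilon^2\qquad\text{for all real }Q\in[1,c\,\epsilon^{-1/a}].
\end{equation}
\end{theorem}

For small $\epsilon$, the two ends of this range give
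\begin{equation}\label{eq:ends}
\max_tn_t\ge c/\epsilon,\qquad T\ge c\,\epsilon^{-2-1/a}.
\end{equation}
A single size must meet both requirements with the same graphs. Our main result says exactly how much is gained by separating them.

\begin{theorem}\label{thm:law}
For $J\in\{1,2,\dots\}\cup\{\infty\}$, let $\cost_J(\epsilon)$ be the least cost of accuracy $\epsilon$ with at most $J$ distinct graph sizes, and let $\Omega_J=\sum_{i=0}^{J-1}(\kappa b)^i$. In both settings, as $\epsilon\to0$,
\begin{equation}\label{eq:law}
\cost_J(\epsilon)\asymp\epsilon^{-2-\kappa-1/(a\Omega_J)},
\end{equation}
where $1/\Omega_\infty=\max(0,1-\kappa b)$. The one exception is $J=\infty$ with $\kappa b=1$, where the upper bound has an extra factor $\log^{3+\kappa}(1/\epsilon)$. On every task satisfying AS\ref{as1}--AS\ref{as3}, Algorithm \ref{alg} attains the upper bounds with nondecreasing sizes and $O(\epsilon^{-2-1/a})$ samples. For $J=\infty$, one schedule attains them for all $\kappa$.
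\end{theorem}

\begin{proof}
\emph{Upper bound.} Take numbers $\epsilon^{-1/a}\ge P_1>\dots>P_{I+1}=1$ and $\ell_1,\dots,\ell_I\ge1$. Epoch $j$ consists of $m_j$ steps on graphs of size $\nu_j$, where
\[
m_j=\Big\lceil\frac{2p}{\eta_0}\,\frac{\ell_j^2P_j}{\epsilon^2}\Big\rceil,\qquad
\nu_j=\max_{i\le j}\Big\lceil\frac{\ell_iP_{i+1}^{-b}}{\epsilon}\Big\rceil .
\]
Since $b\le a$, the numbers being rounded are at least $1$. Choose the step sizes so that $\sqrt{Q_t}$ falls from $\sqrt{P_j}$ to $\sqrt{P_{j+1}}$ in equal decrements during epoch $j$. As $p-1\le2a$,
\[
\eta_t=Q_{t-1}^p-Q_t^p\le 2pP_j^p/m_j\le\eta_0P_j^{p-1}\epsilon^2\le\eta_0 .
\]
Epoch $j$ contributes at most $P_{j+1}^{-2b}/\nu_j^2+P_j/m_j\le2\epsilon^2/\ell_j^2$ to the sums in \eqref{eq:schedule}. By AS\ref{as1}, the mean squared error is at most
\begin{equation}\label{eq:plan}
C\Big(P_1^{-2a}+\epsilon^2\sum_{j=1}^I\ell_j^{-2}\Big).
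\end{equation}

For finite $J$, set $I=J$, $\ell_j=1$, $\Gamma=\epsilon^{-1/(a\Omega_J)}$ and $P_j=\Gamma^{\Omega_{J+1-j}}$, with $\Omega_0=0$. Then \eqref{eq:plan} is $O(\epsilon^2)$. Since $\Omega_{i+1}=1+\kappa b\,\Omega_i$, each epoch costs at most
\[
C\epsilon^{-2-\kappa}P_jP_{j+1}^{-\kappa b}=C\epsilon^{-2-\kappa}\,\Gamma .
\]

For $J=\infty$, set $I=\lfloor\log_2\epsilon^{-1/a}\rfloor$, $P_j=2^{I+1-j}$ and $\ell_j=\min(j,I+1-j)$. Again \eqref{eq:plan} is $O(\epsilon^2)$. From $\ell_i\le\ell_j(1+j-i)$ for $i\le j$ we get $\nu_j\le C\ell_jP_j^{-b}/\epsilon$. The cost is therefore at most
\[
C\epsilon^{-2-\kappa}\sum_{j=1}^I\ell_j^{2+\kappa}P_j^{1-\kappa b}.
\]
The sum is $O(P_1^{1-\kappa b})$ if $\kappa b<1$, is $O(1)$ if $\kappa b>1$, and is $O(I^{3+\kappa})$ if $\kappa b=1$. In both constructions $\sum_jm_j=O(P_1/\epsilon^2)$. Rescaling $\epsilon$ by a constant gives accuracy $\epsilon$.

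\emph{Lower bound.} Write the cost of a learner with accuracy $\epsilon$ as $\Gamma\epsilon^{-2-\kappa}$. Fix $c$ as in \eqref{eq:profile} and put $P_1=c\epsilon^{-1/a}\ge1$. As long as $P_j\ge1$, let $\nu_j$ be the smallest size used that is at least $cP_j^{-b}/\epsilon$. It exists by \eqref{eq:profile}. Define $P_{j+1}<P_j$ by $cP_{j+1}^{-b}/\epsilon=2\nu_j$. At least $cP_j/\epsilon^2$ samples have size $\nu_j$ or more, so
\[
\Gamma\epsilon^{-2-\kappa}\ge cP_j\epsilon^{-2}\nu_j^\kappa,\qquad\text{that is,}\qquad P_j\le C\,\Gamma P_{j+1}^{\kappa b}.
\]
The sizes $\nu_j$ strictly increase. Hence the construction reaches $P_{i+1}<1$ at some finite $i\le J$. Iterating the last inequality gives $P_1\le(C\Gamma)^{\Omega_i}$. Therefore $C\Gamma\ge P_1^{1/\Omega_i}\ge P_1^{1/\Omega_J}$, which is the lower bound in \eqref{eq:law}.
\end{proof}

In the schedule for $J=\infty$, about $P_j/\epsilon^2$ steps remain when epoch $j$ begins, and the size is about $P_j^{-b}/\epsilon$, up to logarithmic factors. This is the rule \eqref{eq:countdown}. By \eqref{eq:profile}, it is minimal at every scale up to those factors. Several other natural schedules gain nothing in order of magnitude.

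\begin{corollary}\label{cor:fail}
Consider schedules with accuracy $\epsilon$.
\begin{enumerate}
\item In both settings, epochs of equal length that each add the same number of nodes cost at least $c\,\cost_1(\epsilon)$.
\item In both settings, let the sizes be an initial segment of a nondecreasing sequence that does not depend on $\epsilon$. Then the cost is not $o(\cost_1(\epsilon))$, even if the length of the segment and the step sizes depend on $\epsilon$.
\item In setting (II), nonincreasing sizes cost at least $c\,\cost_1(\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1), at least half of the steps use at least half of the largest size, so \eqref{eq:ends} gives the claim.

For 2), let $q=2+1/a$ and suppose the cost is $o(\epsilon^{-q-\kappa})$. By \eqref{eq:ends}, the run with $\epsilon=c/(2n)$ reaches size $2n$. It thus contains every term of the sequence that lies in $[n,2n)$, so there are $o(n^q)$ such terms. Summing over dyadic $n$, the sequence has $o(\epsilon^{-q})$ terms below $1/\epsilon$. The run for accuracy $\epsilon$ can afford only $o(\epsilon^{-q})$ other terms. This contradicts \eqref{eq:ends}.

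Part 3) is proved at the end of Appendix \ref{app:necessary}.
\end{proof}

\begin{remark}[What the lower bounds cover]\label{rem:b0}
The proof of Theorem \ref{thm:necessary} in setting (I) also works for $b=0$. In that case the whole gradient still has bias at most $\sqrt B/n$, but \eqref{eq:profile} forces a cost of order $\epsilon^{-2-\kappa-1/a}$, as for a single size. The hard tasks in setting (I) have labels that depend on $n$. For graphon labels our lower bound concerns Algorithm \ref{alg}, and it does not exclude methods that model the bias and subtract it.
\end{remark}

\section{Worked Examples}

The table lists the exponents of $1/\epsilon$ given by Theorem \ref{thm:law} for $\kappa=2$. A star marks an extra polylogarithmic factor in the upper bound. Every entry is attained on the whole family and is optimal in setting (I). The ReLU entries are also optimal on the reference task.

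\begin{center}
\begin{tabular}{l|cc|c|cccc}
 & $a$ & $b$ & samples & $J=1$ & $J=2$ & $J=3$ & $J=\infty$\\\hline
Additive, $p=3/2$ & $1/4$ & $1/4$ & $6$ & $8$ & $20/3$ & $44/7$ & $6$\\
Additive, $p=2$ & $1/2$ & $1/2$ & $4$ & $6$ & $5$ & $14/3$ & $4^*$\\
ReLU, $D=4$, $s=4$ & $1$ & $1/2$ & $3$ & $5$ & $9/2$ & $13/3$ & $4^*$\\
ReLU, $D=8$, $s=4$ & $1/2$ & $1/4$ & $4$ & $6$ & $16/3$ & $36/7$ & $5$
\end{tabular}
\end{center}

In the first row the total cost is proportional to the number of samples, although the last graphs have order $1/\epsilon$ nodes. At the other extreme, $b>1/2$ gives cost $\epsilon^{-4}$. This is already the cost required by \eqref{eq:profile} with $Q=1$, that is, by a single weight.

\section{Conclusions}

For tasks with power-law spectra, growing the training graph lowers the exponent of the training cost, and gradient descent with the right schedule is optimal among all learners in the worst case. The gain increases with every additional size, and it requires the growth to be timed from the end of training. It remains open to verify the assumptions for general deep GNNs, and to estimate $a$ and $b$ during training.

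\appendices

\section{Proof of Theorem \ref{thm:families}}\label{app:families}

\begin{lemma}\label{lem:program}
Let $\mathbf v$ be computed from the samples of deterministic bounded Lipschitz graphon signals by a fixed finite sequence of shifts and nodewise $C^2$ maps. Let $V$ be computed in the same way on the graphon. Then $V$ is bounded and Lipschitz, and for all $i$,
\[
|v_i|\le C,\qquad\E|v_i-V(u_i)|^2\le C/n,\qquad|\E v_i-V(u_i)|\le C/n .
\]
The constants depend only on the number of operations, the bounds on the inputs, and the $C^2$ norms of the maps on bounded sets.
\end{lemma}

\begin{proof}
We use induction on the operations, and add the claim that flipping one edge changes every $v_i$ by at most $C/n$. All claims hold for the inputs. A nodewise map preserves the bound on the mean by Taylor's formula and the bound on the second moment. It preserves the other claims because it is Lipschitz on bounded sets.

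For a shift, boundedness and the edge claim are immediate from $\bS_n=\mathbf A/n$, and $T_\bW V$ is Lipschitz because $\bW$ is. Write $W_{ij}=\bW(u_i,u_j)$. Comparing a Riemann sum with its integral gives
\[
[\bS_n\mathbf v]_i-T_\bW V(u_i)=\frac1n\sum_jA_{ij}\big(v_j-V(u_j)\big)+\frac1n\sum_j(A_{ij}-W_{ij})V(u_j)+O(1/n).
\]
The second average is centered and has second moment $O(1/n)$ by independence. The first has second moment $O(1/n)$ by Minkowski's inequality. The mean of its $j$th summand is $W_{ij}\E[v_j-V(u_j)\mid A_{ij}=1]$. By the edge claim, the conditioning changes this expectation by $O(1/n)$. Hence the mean is $O(1/n)$.
\end{proof}

We use three standard facts on spherical harmonics \cite[Ch.~2]{atkinson}. Let $N_k\asymp(1+k)^{D-1}$ be the dimension of $\psi_k$, and let $G_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^D$ with $G_k(1)=1$. First, $|\psi_k(z)|^2=N_k$. Second, the average of $\psi_k$ over $\{z':\langle z,z'\rangle=t\}$ is $G_k(t)\psi_k(z)$. Third,
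\begin{equation}\label{eq:laplace}
G_k(\cos\vartheta)=\E(\cos\vartheta+\mathrm i\,\zeta\sin\vartheta)^k,
\end{equation}
where $\zeta$ has density proportional to $(1-\zeta^2)^{(D-3)/2}$ on $(-1,1)$. In particular $|G_k|\le1$ on $[-1,1]$. Markov's inequality for polynomials then gives $0\le1-G_k(t)\le k^2(1-t)$.

\begin{proof}[Proof of Theorem \ref{thm:families}]
\emph{Additive GNNs.} Take $\lambda_k=k^{-p}$ and $N_k=1$. Since $\rho$ is odd, each branch is an odd function of its channel. Given the graph, the contributions of different channels are thus independent, bounded and centered. The series defining $\Phi$ converges in $L^2$, and cross terms between channels have mean zero. The first part of AS\ref{as1} follows because $\Psi$ is Lipschitz in its weights, and the second part is \eqref{eq:branch}.

For the same reason,
\[
\E\hat g_k=\frac{\lambda_k}n\sum_i\E\Big[\big([\Psi(\bx^k;\cH_k,\bS_n)]_i-\Psi(X^k;\cH_k^*,\bW)(u_i)\big)\,\nabla_{\cH_k}[\Psi(\bx^k;\cH_k,\bS_n)]_i\Big].
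\]
Condition on $X^k$. By the chain rule, the expression inside the expectation is computed by shifts and nodewise $C^2$ maps from the Lipschitz signals $X^k$ and $\Psi(X^k;\cH_k^*,\bW)$. Lemma \ref{lem:program} and one more Riemann sum give $|\E\hat g_k-\nabla_{\cH_k}R|\le C\lambda_k/n$, uniformly over $\cB$. So we can take $\beta_k=C$. The branch gradients are bounded and the residuals have bounded second moment, so $\E|\hat g_k|^2\le C\lambda_k$. This proves AS\ref{as2}. Finally, $\cB$ is bounded and $\sum_{k\ge Q}k^{-p}\le CQ^{1-p}$, which gives AS\ref{as3}.

\emph{Wide ReLU GNNs.} The law of $(z_i,Z(u_i))$ is invariant under simultaneous rotations. Hence both points are uniform on the sphere, and their inner product is independent of $Z(u_i)$. Given $Z(u_i)$ and the inner product, $z_i$ is uniform on the corresponding parallel. Therefore
\begin{equation}\label{eq:conditional}
\E[\psi_k(z_i)\mid Z(u_i)]=\E\big[G_k(\langle z_i,Z(u_i)\rangle)\big]\,\psi_k(Z(u_i)).
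\end{equation}
Put $\gamma_k(n)=\frac1n\sum_i\E\,G_k(\langle z_i,Z(u_i)\rangle)$. By orthonormality, $\lambda_k|\cH_k^*|^2=\|g_k\|^2$, the mean squared output error equals $\cE(\cH)$, and
\[
\nabla_{\cH_k}R=\lambda_k(\cH_k-\cH_k^*),\qquad\E\hat g_k=\lambda_k\big(\cH_k-\gamma_k(n)\cH_k^*\big).
\]
This gives AS\ref{as1}.

We have $|z_i-Z(u_i)|\le2|v_i-V(u_i)|/|V(u_i)|$, also when $v_i=0$. Applying Lemma \ref{lem:program} given $X$, we obtain $\E|z_i-Z(u_i)|^2\le C/n$. Since $1-\langle z,z'\rangle=|z-z'|^2/2$, it follows that $0\le1-\gamma_k(n)\le Ck^2/n$. So we can take $\beta_k=Ck^2|\cH_k^*|$. Moreover, $|\hat g_k|^2$ is at most $\lambda_kN_k$ times the average squared residual, whose mean is at most $C(1+\cE(\cH))$. This proves AS\ref{as2}.

With $p=1+1/D$, the inequality $\lambda_k\ge Q^{-p}$ implies $1+k\le CQ^{1/D}$, and $\lambda_k\le Q^{-p}$ implies $1+k\ge cQ^{1/D}$. The first two parts of AS\ref{as3} follow, with $a=s/D$. As $s>2$, summing over dyadic ranges gives $\sum_{k\ge m}k^4\|g_k\|^2\le C(1+m)^{-2(s-2)}$. This is the third part, with $b=(s-2)/D$.
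\end{proof}

\section{Proof of Theorem \ref{thm:schedule}}\label{app:schedule}

\begin{lemma}\label{lem:sums}
Under AS\ref{as3}, for all $\sigma\ge0$,
\begin{align*}
\sum_k\lambda_k|\cH^0_k-\cH_k^*|^2e^{-\mu\lambda_k\sigma}&\le C(1+\sigma)^{-2a/p},\\
\sum_k\lambda_k^2\beta_k^2\,e^{-\mu\lambda_k\sigma}&\le C(1+\sigma)^{-1-2b/p},\\
\sum_k\lambda_k^2N_k\,e^{-\mu\lambda_k\sigma}&\le C(1+\sigma)^{-2+1/p}.
\end{align*}
\end{lemma}

\begin{proof}
Let $q$ equal $2a/p$, $1+2b/p$ and $2-1/p$ in the three cases. By AS\ref{as3}, the coefficients of the exponentials with $2^{-i-1}<\lambda_k\le2^{-i}$ sum to at most $C2^{-iq}$. Since $q>0$, we have $\sum_{i\ge0}2^{-iq}e^{-\mu2^{-i-1}\sigma}\le C(1+\sigma)^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schedule}]
Let $d_k^t=\E|\cH^t_k-\cH^*_k|^2$ and $E_t=\sum_k\lambda_kd_k^t$. Projection does not increase the distance to $\cH_k^*$. Expanding the square and using AS\ref{as1} and AS\ref{as2}, we get
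\begin{align*}
d_k^t&\le(1-2\mu\eta_t\lambda_k)d_k^{t-1}+2\eta_t\lambda_k\frac{\beta_k}{n_t}\sqrt{d_k^{t-1}}+B\eta_t^2\lambda_kN_k(1+E_{t-1})\\
&\le e^{-\mu\eta_t\lambda_k}d_k^{t-1}+\frac{\eta_t\lambda_k\beta_k^2}{\mu n_t^2}+B\eta_t^2\lambda_kN_k(1+E_{t-1}).
\end{align*}
Unroll this recursion, multiply by $\lambda_k$ and sum over $k$. Lemma \ref{lem:sums} gives
\begin{equation}\label{eq:unrolled}
E_T\le C\bigg[(1+\sigma_0)^{-2a/p}+\sum_t\frac{\eta_t}{n_t^2}(1+\sigma_t)^{-1-2b/p}+\sum_t\eta_t^2(1+\sigma_t)^{-2+1/p}(1+E_{t-1})\bigg].
\end{equation}
Since $\eta_t\le1$, we have $1+\sigma_{t-1}\le2(1+\sigma_t)$. Hence, for every $q>0$,
\begin{equation}\label{eq:integral}
\eta_t(1+\sigma_t)^{-q}\le2^q\int_{1+\sigma_t}^{1+\sigma_{t-1}}x^{-q}\,dx .
\end{equation}
Both $1+2b/p$ and $2-1/p$ exceed $1$. So \eqref{eq:unrolled} and \eqref{eq:integral} imply
\[
E_T\le C_1+C_1\eta_0\Big(1+\max_{t<T}E_t\Big)
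\]
for a constant $C_1\ge B$. The same holds for every initial segment of the schedule. Take $\eta_0=1/(2C_1)$. As $E_0\le B$, induction gives $E_t\le2C_1+1$ for all $t$.

We may now absorb the factor $1+E_{t-1}$ in \eqref{eq:unrolled} into the constant. The first term there is $Q_0^{-2a}$. Applying \eqref{eq:integral} with $q=1+2b/p$ gives the first sum in \eqref{eq:schedule}. Applying it with $q=1-1/(2p)$ and squaring gives the second.
\end{proof}

\section{Proof of Theorem \ref{thm:necessary}}\label{app:necessary}

\begin{lemma}\label{lem:attenuation}
In the reference task there is $c_0\in(0,1]$ such that $1-\gamma_k(n)\ge c_0\min(1,k^2/n)$ for all $k,n\ge1$.
\end{lemma}

\begin{proof}
Let $0<\vartheta\le\arctan\frac12$. The complex number in \eqref{eq:laplace} has modulus at most $1$ and argument $\varphi=\arctan(\zeta\tan\vartheta)$. Hence
\[
1-G_k(\cos\vartheta)\ge\E\big[1-\max(0,\cos k\varphi)\big]\ge\tfrac12\E[1-\cos k\varphi].
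\]
We have $d\varphi/d\zeta\in[\vartheta/2,2\vartheta]$, and the density of $\zeta$ is bounded below on $[0,\frac12]$. So $\varphi$ has density at least $c/\vartheta$ on $[0,\vartheta/4]$, and
\begin{equation}\label{eq:angle}
1-G_k(\cos\vartheta)\ge\frac c\vartheta\int_0^{\vartheta/4}(1-\cos k\varphi)\,d\varphi\ge c\min(1,k^2\vartheta^2).
\end{equation}

In the reference task, $Z\equiv Oe_1$ and
\[
v_i=\frac1{2n}\,O\Big(e_1\sum_jA_{ij}+e_2\,\chi_i\Big),\qquad\chi_i=\sum_jA_{ij}\big(u_j-\tfrac12\big).
\]
If $\chi_i\ne0$, the angle $\vartheta_i$ between $z_i$ and $Z$ is acute and satisfies $|\chi_i|/n\le\tan\vartheta_i\le\frac12$. The variable $\chi_i$ is a constant plus a Rademacher sum of variance $\frac14\sum_j(u_j-\frac12)^2\ge cn$. By the Paley--Zygmund inequality and the symmetry of that sum, $|\chi_i|\ge c\sqrt n$ with probability at least $c$. Use \eqref{eq:angle} on this event, and $1-G_k\ge0$ on its complement.
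\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary} in setting (I)]
Since $M$ is nonincreasing, it suffices to treat integers $Q\le(4\epsilon)^{-1/a}$ and then adjust $c$. Let $\bW\equiv1$, and let the input channels be constant signals whose values $x^1,x^2,\dots$ are independent uniform signs. Take $\lambda_k=k^{-p}$ and the filter bank
\[
\Phi=\sum_k\sqrt{\lambda_k}\,\cH_k\,\bS_n\bx^k,\qquad\cH_k\in[-1,1],\qquad\cH^0=0.
\]
Here $\bS_n\bx^k=\bx^k$. For $\varsigma\in\{\pm1\}^Q$, define the target by $\sqrt{\lambda_k}\cH^*_k=4\epsilon\varsigma_k/\sqrt Q$ for $k\le Q$, and $\cH_k^*=0$ for $k>Q$. It is feasible, since $|\cH_k^*|\le4\epsilon Q^{(p-1)/2}\le4\epsilon Q^a\le1$. Let $\bar n=Q^{-b}/(4\epsilon)$. The noise is $\Xi\equiv\xi$, standard normal. Samples of size $n\ge\bar n$ have graphon labels, and in smaller samples every node has label $\xi$.

AS\ref{as1} and AS\ref{as2} hold with $N_k=1$ and $\beta_k=\bar n|\cH_k^*|$. The last two sums in AS\ref{as3}, evaluated at a number $Q'$, vanish if $Q'>Q$. Otherwise they are at most $16\epsilon^2\le Q^{-2a}$ and $16\epsilon^2\bar n^2=Q^{-2b}$, respectively. So AS\ref{as3} holds as well.

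Flipping one sign $\varsigma_k$ affects only the samples of size at least $\bar n$. In each of them it shifts a single unit-variance Gaussian label by $8\epsilon/\sqrt Q$. The Kullback--Leibler divergence between the two laws of the data is thus $32M(\bar n)\epsilon^2/Q$. If $M(\bar n)\le Q/(64\epsilon^2)$, Pinsker's inequality bounds their total variation distance by $\frac12$. Then, for uniform $\varsigma$, any guess of $\varsigma_k$ is wrong with probability at least $\frac14$.

We finish with Assouad's argument \cite{tsybakov}. Guess $\varsigma_k$ by the sign of the coefficient of $\hat\Phi$ along the orthonormal function $x^k$. By Bessel's inequality, each wrong guess adds at least $16\epsilon^2/Q$ to the squared error. The mean squared error, averaged over $\varsigma$, is then at least $4\epsilon^2$. So accuracy $\epsilon$ requires $M(\bar n)>Q/(64\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary} in setting (II)]
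Let $\phi(z)=(\sqrt{\lambda_k}\psi_k(z))_k\in\ell^2$. Let $\bar\phi_t$ and $\hat\Sigma_t$ be the averages of $\phi(z_i)$ and $\phi(z_i)\phi(z_i)^\top$ over the nodes of sample $t$. All nodes of that sample have the label $g(Z_t)+\xi_t$, so
\[
\cH^T=\sum_t\eta_t\big(g(Z_t)+\xi_t\big)\,(\mathrm{Id}-\eta_T\hat\Sigma_T)\cdots(\mathrm{Id}-\eta_{t+1}\hat\Sigma_{t+1})\,\bar\phi_t .
\]
The samples are independent, and $\E\hat\Sigma_t$ acts on block $k$ as multiplication by $\lambda_k$. By \eqref{eq:conditional}, block $k$ of $\E[\bar\phi_t\mid Z_t]$ is $\sqrt{\lambda_k}\gamma_k(n_t)\psi_k(Z_t)$. Define
\[
w_{kt}=\eta_t\lambda_k\prod_{t'>t}(1-\eta_{t'}\lambda_k),\qquad\delta_k=1-\sum_tw_{kt}\gamma_k(n_t).
\]
Then $w_{kt}\ge0$ and $\sum_tw_{kt}\le1$. The terms of $\cH^T$ that contain a factor $\xi_t$ are uncorrelated with each other and with the rest. Apply Jensen's inequality to the rest, and to the $t$th such term given $(Z_t,\xi_t)$. This gives
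\begin{equation}\label{eq:biasvar}
\epsilon^2\ge\E\,\cE(\cH^T)\ge\sum_k\|g_k\|^2\delta_k^2+\sum_kN_k\sum_t\big(w_{kt}\gamma_k(n_t)\big)^2 .
\end{equation}

Let $m\ge1$ be an integer such that $\delta:=2\epsilon(2m)^s<c_0/4$. Call a degree $k\in[m,2m)$ \emph{good} if $\delta_k\le\delta$. These $m$ degrees have $\|g_k\|^2\ge(2m)^{-2s-1}$, so the first sum in \eqref{eq:biasvar} shows that at least $m/2$ of them are good.

Fix a good $k$ and put $\bar n=c_0m^2/(4\delta)\asymp m^{2-s}/\epsilon$. If $n_t<\bar n$, Lemma \ref{lem:attenuation} gives $1-\gamma_k(n_t)\ge4\delta$. Since
\[
\delta\ge\delta_k\ge\sum_tw_{kt}\big(1-\gamma_k(n_t)\big),
\]
the weights $w_{kt}$ of these steps sum to at most $\frac14$. As $\gamma_k\le1$,
\begin{equation}\label{eq:mass}
\sum_{t:\,n_t\ge\bar n}w_{kt}\gamma_k(n_t)\ge1-\delta-\tfrac14\ge\tfrac12 .
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_t(w_{kt}\gamma_k(n_t))^2\ge1/(4M(\bar n))$. The good degrees have total dimension at least $cm^D$, so the second sum in \eqref{eq:biasvar} yields $M(\bar n)\ge cm^D/\epsilon^2$. Taking $m=\lfloor Q^{1/D}\rfloor$ proves \eqref{eq:profile}.
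\end{proof}

\begin{proof}[Proof of part 3) of Corollary \ref{cor:fail}]
Apply \eqref{eq:mass} with $m=k=1$, for which $\bar n\asymp1/\epsilon$. The sizes are nonincreasing, so the steps with $n_t\ge\bar n$ form an initial segment $t\le t_0$. Hence $\sum_{t>t_0}w_{1t}\le\frac12$. The quantity
\[
\sum_{t>t_0}w_{kt}=1-\prod_{t>t_0}(1-\eta_t\lambda_k)
\]
is nondecreasing in $\lambda_k$, so it is at most $\frac12$ whenever $\lambda_k\le\lambda_1$.

Now take the largest admissible $m$, which is of order $\epsilon^{-1/s}$. For small $\epsilon$, every good $k\in[m,2m)$ has $\lambda_k\le\lambda_1$, and therefore $\sum_{t\le t_0}w_{kt}\gamma_k(n_t)\ge1-\frac14-\frac12=\frac14$. The Cauchy--Schwarz inequality and \eqref{eq:biasvar} give $t_0\ge cm^D/\epsilon^2\ge c\epsilon^{-2-1/a}$. Each of these $t_0$ steps costs at least $c\epsilon^{-\kappa}$.
\end{proof}

\end{document}
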